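# Identifying non-neutral production functions using subjective expectations data

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms' forecasts have been used to estimate parametric production functions with scalar, Hicks-neutral productivity. We show that they can identify non-neutral technologies nonparametrically, without first-order conditions or price data, in the presence of adjustment costs and persistent unobserved shocks. With scalar Markov productivity, one cross-section of *joint* forecasts of output and inputs suffices, under overlap and support conditions on firms' input plans. In a smooth monotone setting with bounded supports, *marginal* forecasts control for productivity under all input plans if and only if the technology is Hicks-neutral after a monotone transformation of output. Two waves of marginal forecasts, which may be biased, identify each firm's own production function when productivity has any number of dimensions. This requires exogenous persistent Markov unobservables, Markov decisions, a support condition, and forecasts that are one-to-one in the unobservables. Predetermined inputs also require stationarity and mixing. Under regularity conditions on beliefs, the one-to-one property is generic when the survey elicits more probabilities than there are unobservables.

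## 1 Introduction

Measures of markups, misallocation and technical change are built from output elasticities. These elasticities are hard to learn because firms choose inputs knowing things about their technology that the econometrician does not.

The proxy methods of Olley and Pakes (1996), Levinsohn and Petrin (2003) and Ackerberg, Caves and Frazer (2015) reduce this private knowledge to one number that is added to log output. So does the approach of Gandhi, Navarro and Rivers (2020). Firms with the same inputs then have the same elasticities. Doraszelski and Jaumandreu (2018) and Demirer (2020) allow a second, labor-augmenting component, which they recover from optimality conditions. That is a drawback when departures from those conditions, such as wage markdowns, are the object of study.

Norris Keiller, de Paula and Van Reenen (2024), henceforth NPR, turn to surveys of firms' subjective distributions over next year's output and inputs. Expected log output less the expected contribution of inputs is expected productivity, which reveals current productivity. This subtraction needs no optimality condition, but it does need productivity to be scalar and additive. NPR's identification theorem also needs current inputs to vary among firms with identical forecasts. Adjustment costs can remove all such variation, since they make forecasts depend on current inputs.

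This paper asks which technologies expectations data can identify once these restrictions are lifted. Our starting point is that, given what a firm inherits and what its productivity turns out to be, its past productivity has no further bearing on its choice of inputs. Input behavior therefore cancels from suitable likelihood ratios, and what remains depends on productivity alone. We obtain three results.

First, one cross-section of joint forecasts identifies a nonseparable technology with scalar Markov productivity (Theorem 1). Take two groups of firms with the same inputs and different productivity, and find the closest pair of forecasts across the groups. Their likelihood ratio is constant along every production frontier. The main condition is that the groups overlap in their contingent input plans, and that the shared plans have enough support. Other unobservables may be arbitrarily numerous and persistent.

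Second, joint elicitation cannot be dispensed with (Theorem 2). The surveys listed by NPR ask about each variable separately. For smooth increasing technologies on a bounded domain, with stochastically increasing productivity, such marginals control for productivity under all plans exactly when the technology is additive after a transformation of output. Otherwise, identification can fail even under the assumptions of Theorem 1.

Third, a second wave of marginal forecasts allows productivity of any dimension and does not require beliefs to be correct (Theorem 3). We recover each firm's own production function in its flexible inputs and, under stationarity and mixing, in capital too. The unobservables must be exogenous, Markov and persistent, and decisions must be Markov and satisfy a support condition. Forecasts must also be one-to-one in the unobservables. Proposition 1 gives conditions under which this last property is generic.

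These are identification results. We do not develop nonparametric inference or an empirical application. Section 2 treats a single cross-section and Section 3 treats two waves. Section 4 compares the results with earlier work, and Section 5 concludes. Two proofs are in the appendices.

## 2 Production Function Identification Using a Single Cross-Section

Omitting the firm subscript, let

$$y_t=q_t+\epsilon_t,\qquad q_t=f(x_t,\omega_t). \tag{1}$$

Here $y_t$ is log output and $\epsilon_t$ is a disturbance that does not affect decisions. Log inputs $x_t$ lie in a closed connected set $\mathcal X\subset\mathbb R^d$, and productivity $\omega_t$ lies in a nondegenerate closed interval $\mathcal W$, possibly unbounded. Write $z_t=(x_t,q_t)$. The firm's *joint forecast* $B_t$ is its subjective distribution for $z_{t+1}$, formed with knowledge of $f$.

Throughout, spaces are standard Borel, maps are Borel and output is integrable. We use the fact that a one-to-one Borel map has a Borel left inverse (Kechris, 1995, Corollary 15.2).

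**Assumption 1 (Technology).** The function $f$ is strictly increasing in $\omega$, and $(x,\omega)\mapsto(x,f(x,\omega))$ is a homeomorphism of $\mathcal X\times\mathcal W$ onto a closed set $\mathcal Z$. The support of $(x_t,\omega_t)$ is $\mathcal X\times\mathcal W$, and $\mathbb E[\epsilon_t\mid x_t,\omega_t,B_t]=0$.

Let $r(x,q)$ be the productivity needed to produce $q$ from $x$. The level sets of $r$ are the production frontiers.

**Assumption 2 (Beliefs about productivity).** The firm's distribution for $\omega_{t+1}$ is $G(\cdot\mid\omega_t)$, which has a positive, jointly continuous density $\gamma(\omega'\mid\omega)$. Distinct values of $\omega$ give distinct distributions. Distinct values of $\omega'$ give non-proportional functions $\gamma(\omega'\mid\cdot)$.

The law $G$ need not be correct. The assumption holds if $\omega_{t+1}=g(\omega_t)+\xi_{t+1}$, where $g$ is an increasing bijection of $\mathbb R$ and $\xi_{t+1}$ is independent with a positive continuous density. Indeed, proportionality would make that density periodic.

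The survey may elicit $B_t$ directly, as when $\epsilon$ is measurement error. Alternatively, the forecast of output may include an independent draw from the distribution of $\epsilon_t$. In that case we assume that this distribution's characteristic function has no zeros. The econometrician knows which case applies.

**Lemma 1.** *Under Assumptions 1 and 2, the distribution of $(z_t,B_t)$ is identified.*

*Proof.* The image of $B_t$ under $r$ is $G(\cdot\mid\omega_t)$, so $\omega_t$ is a function of $B_t$. Including the disturbance multiplies the characteristic function of $B_t$ by a fixed nonvanishing factor. In either case, then, $\omega_t$ is a function of the reported forecast, and $q_t$ is the regression of $y_t$ on $x_t$ and that forecast. This gives the distribution of $\epsilon_t$. If necessary, $B_t$ follows by dividing characteristic functions. ∎

### 2.1 Identification

Lemma 1 does not tell us which firms with different inputs are equally productive. To learn this, split a forecast into two parts. One is the belief about $\omega_{t+1}$. The other is the firm's *plan* $\pi(\cdot\mid\omega')$, its conditional distribution for $x_{t+1}$ given $\omega_{t+1}=\omega'$. Write $B(\pi,\omega)$ for the forecast made from the plan $\pi$ and the belief $G(\cdot\mid\omega)$. Plans that agree for almost every $\omega'$ are treated as equal.

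Plans reflect prices, demand, adjustment costs and mistakes. They are unobserved, because $r$ is unknown. We can nonetheless match firms on their plans, since any difference in plans pushes two forecasts further apart.

Let $S$ be the support of $(z_t,B_t)$, with the weak topology on forecasts, and let $S(z)=\{B:(z,B)\in S\}$. Call a plan $\pi$ *common at $x$* if

$$B(\pi,\omega)\in S\big(x,f(x,\omega)\big)\quad\text{for every }\omega\in\mathcal W.$$

Let $D_x\subset\mathcal X\times\mathcal W$ be the closure of the union of the supports of $\pi(dx'\mid\omega')\,d\omega'$ over the plans common at $x$.

**Assumption 3 (Overlap).**

(i) At each $x\in\mathcal X$ some plan is common.

(ii) Each point of $\mathcal X$ has a neighborhood $U$ in $\mathcal X$ such that $U\times\mathcal W\subset D_x$ for some $x$.

To interpret this, suppose firms expect

$$x_{t+1}=h(x_t,w_t,\omega_{t+1},u_{t+1}). \tag{2}$$

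Here $h$ is continuous and $w_t$ collects any other state variables, including capital already installed for $t+1$. The shock $u_{t+1}$ has a fixed distribution and is independent of $\omega_{t+1}$. The plan then depends only on $(x_t,w_t)$.

The map from $(x_t,\omega_t,w_t)$ to $(z_t,B_t)$ is continuous, so it sends the support of the former into $S$. Part (i) therefore holds if, for each $x$, there is a $w$ such that $(x,\omega,w)$ is in that support for every $\omega$. This is what transitory input shocks with unbounded range typically deliver. Part (ii) asks that common plans leave inputs room to vary at given productivity. Different plans may cover different levels of predetermined capital.

We measure closeness by the Hellinger affinity $\operatorname{Aff}(B_0,B_1)=\int\sqrt{dB_0\,dB_1}$. A *closest pair* is one that maximizes it.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) Fix $x$ and let $z_j=(x,f(x,\omega_j))$ for $j=0,1$. Closest pairs in $S(z_0)\times S(z_1)$ exist, and they are exactly the pairs with the same plan. Every such pair satisfies*

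$$\frac{dB_1}{dB_0}(z')=\frac{\gamma(r(z')\mid\omega_1)}{\gamma(r(z')\mid\omega_0)}. \tag{3}$$

*(b) The production function is identified up to the units of productivity. That is, if a second structure with technology $\tilde f$ satisfies Assumptions 1–3 and generates the same data, then $f(x,\omega)=\tilde f(x,\varphi(\omega))$ for all $(x,\omega)$ and some increasing bijection $\varphi$.*

*Proof.* (a) The set of pairs $(z,B)$ for which the image of $B$ under $r$ is $G(\cdot\mid r(z))$ is closed and has probability one. It therefore contains $S$. So any $B_j\in S(z_j)$ equals $B(\pi_j,\omega_j)$ for some plan $\pi_j$.

Affinity is unchanged by passing to the coordinates $(x',\omega')$. Taking densities with respect to $(\pi_0+\pi_1)(dx'\mid\omega')\,d\omega'$ gives

$$\operatorname{Aff}(B_0,B_1)=\int\sqrt{\gamma(\omega'\mid\omega_0)\gamma(\omega'\mid\omega_1)}\;\operatorname{Aff}\big(\pi_0(\cdot\mid\omega'),\pi_1(\cdot\mid\omega')\big)\,d\omega'.$$

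By the Cauchy–Schwarz inequality, the inner affinity is at most one, with equality exactly when the two conditional distributions agree. The weight multiplying it is positive and is the same for all pairs. The resulting upper bound is thus attained exactly when $\pi_0=\pi_1$, and Assumption 3(i) supplies such a pair. The shared plan cancels from the likelihood ratio, which gives (3).

(b) By Lemma 1, the two structures have the same $\mathcal Z$ and $S$, and hence the same closest pairs. Mark objects of the second structure with tildes and put

$$H(x,\omega)=\tilde r(x,f(x,\omega)).$$

For each $x$, this is an increasing bijection from $\mathcal W$ to $\tilde{\mathcal W}$. We show that it does not depend on $x$.

Let $\pi$ be common at $x$ in the first structure. For any $\omega_0$ and $\omega_1$, the forecasts $B(\pi,\omega_0)$ and $B(\pi,\omega_1)$ form a closest pair. Applying (3) in both structures gives

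$$\frac{\gamma(\omega'\mid\omega_1)}{\gamma(\omega'\mid\omega_0)}=\frac{\tilde\gamma\big(H(x',\omega')\mid H(x,\omega_1)\big)}{\tilde\gamma\big(H(x',\omega')\mid H(x,\omega_0)\big)} \tag{4}$$

almost everywhere under $\pi(dx'\mid\omega')\,d\omega'$. Both sides are continuous and neither involves $\pi$, so (4) holds throughout $D_x$.

Let $(x',\omega')$ and $(x'',\omega')$ belong to $D_x$. The left side of (4) is the same at both points. As $\omega_1$ varies, $H(x,\omega_1)$ covers $\tilde{\mathcal W}$. Hence $\tilde\gamma(H(x',\omega')\mid\cdot)$ and $\tilde\gamma(H(x'',\omega')\mid\cdot)$ are proportional, and Assumption 2 gives $H(x',\omega')=H(x'',\omega')$.

By Assumption 3(ii), $H(\cdot,\omega')$ is locally constant. Since $\mathcal X$ is connected, it equals a constant $\varphi(\omega')$. ∎

Each firm's function $x\mapsto f(x,\omega_t)$, and so each of its output elasticities, is unaffected by $\varphi$ and is point identified.

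The argument relies on seeing individual forecasts. Realized transitions in a panel average over plans, with weights that generally depend on productivity, so the plans would not cancel.

### 2.2 An Example with Adjustment Costs

Consider the steady state of

$$q_t=\beta x_t+\omega_t,\qquad \omega_{t+1}=\rho\omega_t+\xi_{t+1},\qquad x_{t+1}=\kappa x_t+\lambda\omega_{t+1}+u_{t+1}.$$

The shocks are independent mean-zero normals, $\sigma_\xi>0$, $\lambda>0$, and $\rho\ne\kappa$ both lie in $(0,1)$. Expectations are rational.

The mean forecasts of output and the input reveal $\omega_t$ and then $x_t$, so NPR's rank condition fails. Their moment condition also has a second solution. With $s=(\kappa-\rho)/(\lambda\rho)$ and $\tilde\omega_t=\omega_t+sx_t$,

$$q_t=(\beta-s)x_t+\tilde\omega_t,\qquad \tilde\omega_{t+1}=\kappa\tilde\omega_t+(\kappa/\rho)\xi_{t+1}+su_{t+1}.$$

Multiple solutions of this kind are known for panel estimators (Ackerberg et al., 2023).

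If $\sigma_u>0$, Theorem 1 selects $\beta$. Two firms with the same input and different productivity have normal forecasts for $(x_{t+1},q_{t+1})$, with a common covariance matrix $\Sigma$ and a difference in means $\Delta$. Taking the gradient of the logarithm of (3) gives

$$\Sigma^{-1}\Delta\ \propto\ (-\beta,1)^\top.$$

The only addition the survey needs here is the subjective covariance between output and the input.

The example also shows that neither part of Assumption 3 can simply be dropped. If $\sigma_u>0$, the second solution satisfies Assumptions 1 and 2 and its forecasts have full support, but it has no common plan. If $\sigma_u=0$, it can be written with $x_{t+1}=\rho x_t+(\lambda\rho/\kappa)\tilde\omega_{t+1}$. Both solutions then satisfy part (i), and neither satisfies part (ii).

### 2.3 The Limits of Marginal Forecasts

Suppose the survey gives only the distribution of $q_{t+1}$ and, separately, that of the vector $x_{t+1}$. In this subsection $\epsilon_t=0$, $\mathcal X=[0,1]^d$ and $\mathcal W=[0,1]$. Technologies are smooth with strictly positive first derivatives. The law $G$ satisfies Assumption 2 and is stochastically increasing.

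Say that the marginals *control for productivity* if $B(\pi,\omega)$ and $B(\tilde\pi,\tilde\omega)$ can have the same marginals only when $\omega=\tilde\omega$. Call $f$ *additive* if

$$c(f(x,\omega))=v(x)+b(\omega) \tag{5}$$

for continuous functions $c$, $v$ and $b$, with $c$ and $b$ strictly increasing. NPR's model takes $c$ and $b$ to be the identity. A *perturbation* of $f$ is a technology that agrees with $f$ at $\omega=0$ and $\omega=1$, and so has the same $\mathcal Z$.

**Theorem 2.** *In this setting:*

*(a) The marginals control for productivity if and only if $f$ is additive.*

*(b) Suppose $f$ is not additive. Take any population satisfying Assumptions 1 and 2 whose forecasts have densities on $\mathcal Z$ that are equicontinuous and uniformly bounded away from zero and infinity. Every perturbation $\tilde f$ close enough to $f$ in $C^3$ generates, under suitable plans, the same joint distribution of inputs, output and marginal forecasts.*

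*(c) Suppose $f$ is not additive. For every perturbation $\tilde f$ close enough to $f$ in $C^3$, there are two populations, with technologies $f$ and $\tilde f$, that both satisfy Assumptions 1–3 and generate the same such distribution.*

The proof is in Appendix A. It shows that, without additivity, any small change in the distribution of future productivity can be absorbed by the unobserved dependence between inputs and output.

A perturbation can move the output elasticities at any interior point in any direction. So in (b) none of them is identified, even locally. Part (c) shows that the joint distribution is needed in Theorem 1.

## 3 Accommodating Multi-Dimensional Productivity and Biased Expectations

We now suppose that firms are surveyed at $t=1,2$, and we drop Assumptions 1–3. Let

$$y_t=f(x_t,\theta_t)+\epsilon_t.$$

The state $\theta_t$ contains every persistent unobservable. It may include neutral and factor-augmenting productivity, firm-specific elasticities, prices, demand and managerial optimism. Neither its dimension nor the way it enters $f$ is restricted.

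Let $a_t$ be the observed decisions and stocks, including $x_t$ and capital installed for $t+1$. Let $R_t$ be the firm's survey answers, such as its marginal forecasts. We assume that $R_t$ is a function of $(a_t,\theta_t)$ and that $\mathbb E[\epsilon_2\mid a_1,\theta_1,a_2,\theta_2]=0$. The answers need not be unbiased or consistent with $f$.

Two distributions are *equivalent* if they have the same null sets.

**Assumption 4.**

(i) *Markov structure.* $\theta_2\perp a_1\mid\theta_1$ and $a_2\perp\theta_1\mid(a_1,\theta_2)$.

(ii) *Revealing answers.* For $t=1,2$, $\theta_t$ is almost surely a function of $(a_t,R_t)$.

(iii) *Persistence.* The distribution $\bar P(\cdot\mid\theta')$ of $\theta_1$ given $\theta_2=\theta'$ is one-to-one in $\theta'$ off a null set.

(iv) *Support.* The distributions of $\theta_1$ given $a_1$, and of $\theta_2$ given $(a_1,a_2)$, are almost surely equivalent to the respective marginals.

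Part (i) holds when $\theta$ is exogenous and $a_2$ is any function of $(a_1,\theta_2)$ and independent shocks, as in Rust (1987). It allows adjustment costs, market power and mistakes. It excludes unobserved stocks that the firm controls. Part (ii) is the subject of Section 3.2.

Part (iii) plays the role of NPR's strictly monotone law of motion. It holds for a stationary nondegenerate Gaussian vector autoregression with a nonsingular coefficient matrix, and it allows permanent components. It excludes serially independent reporting noise from $\theta$. Part (iv) says that decisions alone never rule out a state.

For inputs fixed a period in advance we need one more condition. Let $\alpha$ be the distribution of $a_1$.

**Assumption 5 (Stationarity and mixing).** The distribution of $(a_t,\theta_t)$ and the function giving $R_t$ are the same at both dates. Consider the Markov chain obtained by repeating the transition from $(a_1,\theta_1)$ to $(a_2,\theta_2)$. From almost every starting point, the distribution of $a_n$ converges in total variation to a distribution equivalent to $\alpha$.

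The limit may depend on the starting point, so permanent heterogeneity is still allowed.

### 3.1 Identification

Under adjustment costs, firms with the same answers and different inputs generally have different states. Conditioning on the answers therefore does not hold the state fixed. We look backward instead. Define the *backcast* as the conditional distribution

$$V=\Pr(R_1\in\cdot\mid a_1,a_2,R_2).$$

Given $a_1$, today's decisions and answers are informative about last year's answers only through today's state. The backcast thus removes the effect of current inputs from the answers and keeps the state.

**Theorem 3.** *Let Assumption 4 hold.*

*(a) The pairs $(a_1,V)$ and $(a_1,\theta_2)$ are almost surely functions of each other. For almost every firm,*

$$f(x,\theta_2)=\mathbb E[y_2\mid x_2=x,\,a_1,\,V] \tag{6}$$

*for almost every $x$ under the distribution of $x_2$ given $a_1$.*

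*(b) Let Assumption 5 also hold. Suppose a second structure $(\tilde f,\tilde\theta)$ satisfies Assumptions 4 and 5 and generates the same distribution of $(a_1,R_1,a_2,R_2,y_2)$. Then there is a map $T$, one-to-one off a null set, such that the states assigned to a firm satisfy $\tilde\theta_t=T(\theta_t)$ almost surely, and*

$$\tilde f(x,T(\theta))=f(x,\theta)$$

*almost everywhere under the product of the marginal distributions of $x_2$ and $\theta_2$.*

Part (a) gives each firm's production function in its flexible inputs, at its installed capital. Part (b) gives it in all inputs.

*Proof.* (a) Let $\Gamma$ be the distribution of $(\theta_1,\theta_2)$. By 4(iv), $(a_1,\theta_1)$ has a density $\ell$ with respect to the product of its marginals, which we may take to be positive and finite everywhere. By the first half of 4(i), $(a_1,\theta_1,\theta_2)$ has distribution $\ell(a,\theta)\,\alpha(da)\,\Gamma(d\theta,d\theta')$.

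By 4(ii), conditioning on $(a_1,a_2,R_2)$ is the same as conditioning on $(a_1,a_2,\theta_2)$. The second half of 4(i) and Bayes' rule then give

$$\Pr(\theta_1\in d\theta\mid a_1,a_2,R_2)=\frac{\ell(a_1,\theta)\,\bar P(d\theta\mid\theta_2)}{\int\ell(a_1,\vartheta)\,\bar P(d\vartheta\mid\theta_2)}. \tag{7}$$

The backcast is the image of (7) under the map from $\theta_1$ to $R_1$ at $a_1$. It is therefore a function of $(a_1,\theta_2)$.

Conversely, 4(ii) lets us recover (7) from $(a_1,V)$. Dividing by $\ell(a_1,\cdot)$ and normalizing yields $\bar P(\cdot\mid\theta_2)$, which determines $\theta_2$ by 4(iii).

It follows that $\mathbb E[y_2\mid x_2,a_1,V]=f(x_2,\theta_2)$ almost surely. By 4(iv), the distribution of $(x_2,\theta_2)$ given $a_1$ is equivalent to the product of its marginals. This gives (6).

(b) By 4(ii), both $\theta_t$ and $\tilde\theta_t$ are functions of the data, so we may place them on one probability space. Let $\nu$ be the distribution of $\theta_t$. By 4(ii) and Assumption 5, there are maps $T_a$ such that

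$$\tilde\theta_t=T_{a_t}(\theta_t),\qquad t=1,2.$$

The backcast is the same in both structures, so part (a) gives maps $U_a$ such that

$$\tilde\theta_2=U_{a_1}(\theta_2).$$

The same statements hold with the structures exchanged. Together with 4(iv), this shows that for $\alpha$-almost every $a$, both $T_a$ and $U_a$ have left inverses off a $\nu$-null set. From now on, equality of maps means equality $\nu$-almost everywhere. We show in three steps that $T_a$ does not depend on $a$.

*Step 1: $T_{a_2}=U_{a_1}$ almost surely.* The two maps agree at $\theta_2$, whose distribution given $(a_1,a_2)$ is equivalent to $\nu$.

*Step 2: on a set $\mathcal A$ with $\alpha(\mathcal A)=1$, $T_a=T_b$ implies $U_a=U_b$.* Let $P$ and $\tilde P$ be the forward transition laws of $\theta$ and $\tilde\theta$. Given $(a_1,R_1)$, Assumption 4(i) says that $\theta_2$ has law $P(\cdot\mid\theta_1)$ and $\tilde\theta_2$ has law $\tilde P(\cdot\mid\tilde\theta_1)$. By 4(iv), for $\alpha$-almost every $a$, the map $U_a$ therefore carries $P(\cdot\mid\theta)$ to $\tilde P(\cdot\mid T_a\theta)$ for $\nu$-almost every $\theta$. Let $\mathcal A$ be a set of full measure on which this holds and the left inverses exist.

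Draw $(\vartheta,\vartheta')$ from $\Gamma$. For $a\in\mathcal A$, the law of $(T_a\vartheta,U_a\vartheta')$ is determined by $T_a$, because the second coordinate follows $\tilde P$ given the first. Suppose $a,b\in\mathcal A$ and $T_a=T_b$. Inverting the first coordinate shows that $(\vartheta,U_a\vartheta')$ and $(\vartheta,U_b\vartheta')$ have the same law.

Under that law, let $N(\cdot\mid s)$ be the distribution of the first coordinate given that the second equals $s$. Since $U_a$ and $U_b$ have left inverses,

$$N(\cdot\mid U_a\vartheta')=\bar P(\cdot\mid\vartheta')=N(\cdot\mid U_b\vartheta')\quad\text{almost surely}.$$

Let $L$ be a left inverse of $\theta'\mapsto\bar P(\cdot\mid\theta')$. The first equality gives $U_a(L(N(\cdot\mid s)))=s$ for almost every $s$ under the law of $U_a\vartheta'$. This is also the law of $U_b\vartheta'$, so we may substitute $s=U_b\vartheta'$. The second equality then gives $U_a\vartheta'=U_b\vartheta'$ almost surely.

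*Step 3: $T_a$ is constant.* Extend the two dates to a stationary Markov chain. Almost surely, $a_n\in\mathcal A$ and $T_{a_{n+1}}=U_{a_n}$ for all $n$. Fix a starting point from which this holds with probability one and from which the limit $\alpha_\infty$ in Assumption 5 exists and is equivalent to $\alpha$.

By Step 2 and induction, $T_{a_n}$ is almost surely a nonrandom map $T^n$. The sets $E_n=\{a:T_a=T^n\}$ are measurable by Fubini's theorem, and any two of them are equal or disjoint. Convergence in total variation gives $\alpha_\infty(E_n)\to1$. The sets therefore coincide for large $n$ and have $\alpha_\infty$-measure one. By equivalence they have $\alpha$-measure one, so $T_a=T$ for almost every $a$.

Finally, $f(x_2,\theta_2)=\mathbb E[y_2\mid a_2,R_2]=\tilde f(x_2,T(\theta_2))$ almost surely. By 4(iv), the equality extends to the product of the marginals. ∎

### 3.2 When Do Forecasts Reveal the State?

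Assumption 4(ii) is an invertibility condition. For conventional proxies, such conditions are demanding because there are few inputs and many shocks. A subjective distribution supplies as many numbers as the survey asks for. We show that one more number than there are unobservables is generically enough.

Let $\theta$ take values in a Borel subset of $\mathbb R^p$. Firms believe that $\theta_{t+1}$ has law $G^s(\cdot\mid\theta_t)$, which may be wrong. Assume that $G^s(\cdot\mid\theta)$ is one-to-one in $\theta$, and that $\int e\,dG^s(\cdot\mid\theta)$ is locally Lipschitz in $\theta$ for every bounded Lipschitz function $e$.

Divide next year's employment growth into bins $0,\dots,J$. Let $\pi_j(a,\theta')$ be the probability that the firm's policy selects bin $j$ when $a_t=a$ and $\theta_{t+1}=\theta'$. Assume it is positive and Lipschitz in $\theta'$. The survey records

$$R_j(a,\theta)=\int\pi_j(a,\theta')\,G^s(d\theta'\mid\theta),\qquad j=1,\dots,J.$$

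To define nearby policies, take 1-Lipschitz functions $e_1,e_2,\dots$, bounded by one, whose integrals determine finite signed measures on $\mathbb R^p$. Rescaled sines and cosines with rational frequencies will do. Put $\underline\pi=\min_{0\le j\le J}\pi_j$ and

$$\pi_j^c=\pi_j+\underline\pi\sum_{k\ge1}2^{-k}c_{jk}e_k,\qquad j=1,\dots,J.$$

Bin $0$ takes the remaining probability, and behavior within bins is unchanged. The $c_{jk}$ are independent and uniform on $[-\eta,\eta]$, for any $\eta\in(0,1/J)$. Each probability changes by a proportion of at most $J\eta$. Let $R^c$ be the resulting answers.

**Proposition 1.** *Under these conditions, let $J>p$ and let $\mu$ be any $\sigma$-finite measure on pairs $(a,\theta)$. For almost every $c$, the map $(a,\theta)\mapsto(a,R^c(a,\theta))$ is one-to-one off a $\mu$-null set. Assumption 4(ii) then holds whenever $(a_t,\theta_t)$ has a density with respect to $\mu$ at both dates.*

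The proof is in Appendix B. Exceptional cases do exist. In a linear Gaussian model only the means of the forecasts vary, so they cannot reveal more unobservables than there are variables being forecast.

### 3.3 Estimation

Equation (6) suggests two successive regressions. In one useful case it reduces to linear instrumental variables. Let $f(x,\theta)=\mathbf b(x)^\top\beta(\theta)$ for a known vector $\mathbf b$, as in a Cobb-Douglas or translog function with firm-specific, time-varying coefficients. Suppose that, for some matrix $\Xi$,

$$\beta(\theta_2)=\Xi\,\mathbb E[W\mid a_1,\theta_2],\qquad W=(1,a_1^\top,R_1^\top)^\top. \tag{8}$$

By Assumption 4(i), adding $a_2$ to the conditioning set in (8) changes nothing. With finite second moments, it follows that

$$\mathbb E\big[y_2-\mathbf b(x_2)^\top\Xi W\mid a_1,a_2,R_2\big]=0. \tag{9}$$

Under the usual rank condition, $\Xi$ can be estimated by two-stage least squares, with this year's forecasts as instruments for last year's. The average coefficient vector is $\Xi\,\mathbb E[W]$. Because (9) is linear in $R_1$, it remains valid if both reports carry additive mean-zero errors that are independent of each other and of everything else.

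For an example, consider the steady state of the stable system

$$\theta_{t+1}=\Phi\theta_t+\xi_{t+1},\qquad a_{t+1}=\Lambda a_t+M\theta_{t+1}+u_{t+1},$$

with independent nondegenerate normal shocks. Let $R_t$ be the mean forecast of $a_{t+1}$. If $\Phi$ is nonsingular and $M$ has full column rank, Assumptions 4 and 5 hold for any $f$. Moreover, $\mathbb E[\theta_1\mid a_1,\theta_2]$ is affine with a nonsingular coefficient on $\theta_2$, so (8) holds whenever $\beta$ is affine.

## 4 Comparison with Other Methods

The use of forecasts to control for productivity is due to NPR. Lemma 1 and the "if" part of Theorem 2(a) follow their reasoning. Our assumptions do not nest theirs. Theorem 1 restricts the whole subjective distribution of productivity, whereas they use only its mean, and it replaces their rank condition with overlap. Theorem 3 needs a second wave. In return, both theorems allow nonparametric, non-neutral technologies and forecasts that reveal current inputs exactly.

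Several other papers relax the proxy framework. Ackerberg, Hahn and Pan (2022) identify nonseparable technologies by restricting what firms know when they choose inputs. Here inputs may respond to the whole current state. Kasahara, Schrimpf and Suzuki (2023) allow finitely many technology types. Doraszelski and Li (2025) allow unobserved demand shocks, with Hicks neutrality and a complete instrument. Utamaru (2026) uses three conditionally independent intermediate inputs to measure a scalar productivity term. We know of no earlier result that recovers each firm's nonparametric production function, with continuous, time-varying productivity of arbitrary dimension, without optimality or completeness conditions.

Our tools have antecedents outside this literature. That divergences are preserved exactly by sufficient statistics is classical (Csiszár, 1967). Theorem 1 uses this to match firms on plans that cannot be observed. The differential test for additivity in Appendix A is the classical test for a hexagonal web (Blaschke and Bol, 1938). Lemma 2 turns its failure into an explicit change of coupling. Proposition 1 adapts the embedding arguments of Sauer, Yorke and Casdagli (1991) and Barański, Gutman and Śpiewak (2020).

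The closest precedent for Theorem 3(a) is Nagasawa (2020), who uses the conditional distribution of a proxy as a control function. He identifies average effects under bounded completeness. Because the current answers reveal the state, we need only Assumption 4(iii) and obtain firm-level functions. Equation (9) applies the proxy-control approach of Miao, Geng and Tchetgen Tchetgen (2018) and Deaner (2018). Theorem 3(b) aligns the labels of the latent state across values of the observed state. Hu and Shum (2012) achieve this for a scalar state through a monotone normalization, whereas we derive it from exogeneity and mixing.

## 5 Conclusion

What an expectations survey reveals about technology depends on its design. In the smooth setting of Section 2.3, one wave of marginal forecasts controls for productivity under all input plans only when the technology is additive. One wave of joint forecasts identifies a nonseparable technology with scalar productivity, given overlap in plans. Two waves of revealing forecasts identify each firm's technology with productivity of any dimension, under the Markov, persistence, support and mixing conditions of Section 3.

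If output is measured by sales, the object identified is a revenue function. The nonparametric results also take the answers to be free of transitory reporting error, and we have relaxed this only in the linear case of Section 3.3. For survey designers, the results give reasons to ask how output and inputs will move together, and to interview the same firms again.

## Appendix A: Proof of Theorem 2

We first show how to move the distribution of productivity while holding both observed marginals fixed. Densities on $\mathcal Z$ are with respect to $dx\,dq$.

**Lemma 2.** *In the setting of Section 2.3, suppose $f$ is not additive. There is a constant $K$ with the following property. For every continuous $e$ on $[0,1]$ with $\int e=0$, there is a signed density $\delta$ on $\mathcal Z$, linear in $e$, such that:*

- *its $x$-marginal and $q$-marginal are zero;*
- *its image under $r$ has density $e$;*
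- *$\|\delta\|_\infty\le K\|e\|_\infty$.*

*The same $K$ serves for all technologies in a $C^3$ neighborhood of $f$.*

*Proof.* Write $r_j=\partial r/\partial x_j<0$ and $r_q=\partial r/\partial q>0$. Define $m_j=r_{jq}/(r_jr_q)$, regarded as a function of $(x,\omega)$. For any smooth $b$,

$$\partial_j\partial_q\,b(r)=r_jr_q\,\big(b''(\omega)+m_j\,b'(\omega)\big). \tag{10}$$

*Step 1: the $m_j$ are not all equal to one function of $\omega$.* Suppose they all equal $m(\omega)$, and choose $b$ with $b'=\exp(-\int m)$. By (10), $\partial_qb(r)$ has zero gradient in $x$ on each open section

$$\{x\in(0,1)^d:f(x,0)<q<f(x,1)\}.$$

Each section is connected. To see this, take two of its points, together with the productivities at which they yield $q$, and interpolate linearly to obtain $(x_s,\omega_s)$ for $s\in[0,1]$. The inequalities $f(\mathbf 0,\omega_s)<q<f(\mathbf 1,\omega_s)$ hold at both ends, and hence for all $s$ by monotonicity in $\omega$. The function $f(\cdot,\omega_s)$ increases strictly along the broken line from $\mathbf 0$ through $x_s$ to $\mathbf 1$, so it equals $q$ at exactly one point of that line. This point lies in the section and moves continuously from the first given point to the second.

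Thus $\partial_qb(r)=c'(q)$ for some function $c$ with a positive bounded derivative. Integrating in $q$ shows that $c(q)-b(r)$ depends only on $x$. By continuity (5) holds everywhere, a contradiction.

*Step 2: an ordinary differential equation.* Fix a smooth probability density $\chi$ with compact support in $(0,1)^d$, and let

$$\bar m(\omega)=\int\chi(x)\,m_1(x,\omega)\,dx.$$

By Step 1, some $m_j-\bar m$ is nonzero at an interior point $(x^*,\omega^*)$. Choose a smooth probability density $\chi^*$ supported near $x^*$ and a smooth bump function $\zeta\ge0$ supported near $\omega^*$. Put

$$m^*(\omega)=\int\chi^*(x)\,m_j(x,\omega)\,dx,\qquad n=\zeta\,(m^*-\bar m).$$

If the supports are small enough, $n$ has one sign and is not identically zero.

Let $E(\omega)=\int_0^\omega e$ and $I(\omega)=\exp(-\int_0^\omega\bar m)$. Define

$$\tau=-\frac{\int_0^1 IE}{\int_0^1 In},\qquad \psi(\omega)=\frac1{I(\omega)}\int_0^\omega I\,(E+\tau n).$$

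Then $\psi'-\bar m\psi=E+\tau n$ and $\psi(0)=\psi(1)=0$. Since $E$ and $n$ vanish at both endpoints, so does $\psi'$. Set $\psi_1=\psi-\tau\zeta$ and $\psi_2=\tau\zeta$. These functions vanish at the endpoints together with their first derivatives. Their $C^2$ norms are at most a constant times $\|e\|_\infty$, and

$$(\psi_1'-\bar m\psi_1)+(\psi_2'-m^*\psi_2)=E. \tag{11}$$

*Step 3: the signed density.* On $\mathcal Z$ define

$$F_1=\frac{\chi(x)\psi_1(r)}{r_1},\qquad F_2=\frac{\chi^*(x)\psi_2(r)}{r_j},\qquad \delta=\partial_1\partial_qF_1+\partial_j\partial_qF_2.$$

The functions $F_1$ and $F_2$ vanish on the boundary of $\mathcal Z$ together with their gradients. We may therefore integrate by parts twice with no boundary terms. In particular, $\delta$ integrates to zero against any smooth function of $x$ alone or of $q$ alone, so both marginals vanish.

For smooth $b$, use (10), the substitution $d\omega=r_q\,dq$, and (11):

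$$\int b(r)\,\delta\,dx\,dq=\int_0^1\big[\psi_1(b''+\bar mb')+\psi_2(b''+m^*b')\big]\,d\omega=-\int_0^1b'E=\int_0^1be.$$

So the image of $\delta$ under $r$ has density $e$.

The construction is linear in $e$. With $j,\chi,\chi^*$ and $\zeta$ held fixed, the bound on $\delta$ depends only on the $C^3$ norm of $f$, lower bounds on its first derivatives, and a lower bound on $|\int In|$. These bounds are uniform on a $C^3$ neighborhood of $f$. ∎

*Proof of Theorem 2.* (a) If (5) holds, then under any plan the subjective mean of $c(q_{t+1})-v(x_{t+1})$ equals $\int b\,dG(\cdot\mid\omega_t)$. The first quantity depends only on the marginals. The second is strictly increasing in $\omega_t$, because $b$ is strictly increasing and the distributions $G(\cdot\mid\omega)$ are distinct and stochastically ordered.

If $f$ is not additive, take any forecast $B(\pi,\omega)$ whose density is bounded away from zero. Apply Lemma 2 with $e=\gamma(\cdot\mid\tilde\omega)-\gamma(\cdot\mid\omega)$. For $\tilde\omega$ close to $\omega$, adding $\delta$ to the forecast's density gives a probability density. It has the same marginals and the productivity belief $G(\cdot\mid\tilde\omega)$.

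(b) Let $\tilde r$ correspond to $\tilde f$. For a firm at $z$ with forecast density $k$, define

$$e(\omega')=\gamma(\omega'\mid\tilde r(z))-\int k\big(x,\tilde f(x,\omega')\big)\,\partial_\omega\tilde f(x,\omega')\,dx.$$

The integral is the density of $\tilde r(z_{t+1})$ under the firm's forecast. Hence $\int e=0$, and $e=0$ when $\tilde f=f$. The forecast densities are bounded and equicontinuous, and $\gamma$ is uniformly continuous. So $\|e\|_\infty\to0$ uniformly across firms as $\tilde f\to f$ in $C^1$.

Apply Lemma 2 to $\tilde f$. When $\tilde f$ is close enough to $f$, $k+\delta$ is a probability density for every firm. It has the original marginals, and its image under $\tilde r$ is $G(\cdot\mid\tilde r(z))$. Give each firm this forecast and the productivity $\tilde r(z)$. The new population satisfies Assumptions 1 and 2 with technology $\tilde f$, and no observed quantity has changed.

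(c) Let $z_t$ have full support on $\mathcal Z$. Let $\pi$ be the plan that draws inputs uniformly whatever productivity is. For a firm at $z$, let $B_z$ and $\tilde C_z$ be the forecasts generated by $\pi$ and $G$ under $f$ and $\tilde f$ respectively. Their densities are

$$\gamma(r(\cdot)\mid r(z))\,r_q\qquad\text{and}\qquad\gamma(\tilde r(\cdot)\mid\tilde r(z))\,\tilde r_q.$$

These are bounded away from zero, and their difference tends to zero uniformly as $\tilde f\to f$.

As in (b), modify $B_z$ into a forecast $\tilde B_z$ that has the same marginals and satisfies Assumption 2 under $\tilde f$. Applying Lemma 2 to $f$ itself, likewise modify $\tilde C_z$ into a forecast $C_z$ that has the same marginals and satisfies Assumption 2 under $f$.

Toss an independent fair coin for each firm. In the first population the firm reports $B_z$ on heads and $C_z$ on tails. In the second it reports $\tilde B_z$ on heads and $\tilde C_z$ on tails. The observed data coincide. Since $B_z$ and $\tilde C_z$ are continuous in $z$, the plan $\pi$ is common at every $x$ in both populations. It has full support, so Assumption 3 holds in both. ∎

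## Appendix B: Proof of Proposition 1

Fix $(a,\theta)$. For each $k$ define

$$d_k(\tilde\theta)=2^{-k}\int\underline\pi(a,\theta')\,e_k(\theta')\,\big[G^s(d\theta'\mid\tilde\theta)-G^s(d\theta'\mid\theta)\big].$$

Suppose $\tilde\theta\ne\theta$. The signed measure in brackets is nonzero, and it remains so after multiplication by $\underline\pi>0$. Hence $d_k(\tilde\theta)\ne0$ for some $k$.

Fix $k$ and all coefficients other than $c_{\cdot k}=(c_{1k},\dots,c_{Jk})$. Then

$$R^c(a,\tilde\theta)-R^c(a,\theta)=Q(\tilde\theta)+d_k(\tilde\theta)\,c_{\cdot k},$$

where $Q$ does not involve $c_{\cdot k}$. Both $Q$ and $d_k$ are locally Lipschitz, because their integrands are bounded and Lipschitz.

The difference vanishes at some $\tilde\theta$ with $d_k(\tilde\theta)\ne0$ only if $c_{\cdot k}$ lies in the range of $-Q/d_k$. This range is a locally Lipschitz image of a subset of $\mathbb R^p$. Since $J>p$, it has Lebesgue measure zero in $\mathbb R^J$. Integrate over the other coefficients and take the union over $k$. It follows that, with probability one, no $\tilde\theta\ne\theta$ gives the same answers as $\theta$ at $a$.

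The exceptional sets in this argument are projections of Borel sets, so they are universally measurable and Fubini's theorem applies. For almost every $c$, the pairs $(a,\theta)$ that share their answers with some other $(a,\tilde\theta)$ therefore lie in a $\mu$-null Borel set. The map is one-to-one on the complement of that set and has a Borel left inverse there. ∎
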